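# One sufficient-descent step per weight for convex bilevel minimization in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a finite convex function $f_1$ over the minimizers of a closed convex function $f_2$ on $\mathbb R^n$, assuming that a solution exists. Known diagonal methods make one step of a particular algorithm on $\sigma_kf_1+f_2$ and then reduce the weight $\sigma_k$. We show that the choice of algorithm is immaterial. Suppose that each step decreases the current function by a fixed fraction of the proximal gap plus the squared step length, and that $\sigma_k\downarrow0$ with $\sum_k\sigma_k=+\infty$. Then every bounded sequence of iterates approaches the solution set, and the condition on the sum cannot be weakened. Boundedness is automatic under simple growth conditions. The result covers bundle methods with arbitrary uniformly equivalent metrics, and cyclic block proximal gradient methods. The proof rests on a new inequality for nested convex sets. That inequality also shows that, for a single closed convex function on $\mathbb R^n$ with a minimizer, every such descent sequence converges with finite length, without the Kurdyka–Łojasiewicz property.

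**Key words.** bilevel optimization, convex optimization, descent methods, bundle methods, variable metric, self-contracted curves

**AMS subject classifications.** 90C25, 65K05, 52A20

## 1. Introduction

We study the problem

$$
\text{minimize } f_1(x)\quad\text{subject to}\quad x\in S_2=\arg\min\{f_2(x)\mid x\in\mathbb R^n\},\tag{1.1}
$$

where $f_1:\mathbb R^n\to\mathbb R$ is convex and $f_2:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Throughout, the solution set $S_1$ of (1.1) is assumed nonempty. Taking for $f_2$ a penalty of a system of convex inequalities gives convex programming without constraint qualifications.

A *diagonal method* works with the functions

$$
F_k=\sigma_kf_1+f_2,\qquad \sigma_k\ge\sigma_{k+1}>0,\qquad\sigma_k\to0,\tag{1.2}
$$

and spends a single step on each of them. The weights are called a *slow control* when

$$
\sum_{k=0}^\infty\sigma_k=+\infty.\tag{1.3}
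$$

Cominetti and Courdurier [11] conjectured, for their penalty schemes, that one iteration of a descent method per parameter value could suffice. For the family (1.2) under (1.3), Cabot [9] proved convergence of the proximal point method. Solodov replaced the implicit proximal step by a projected gradient step [19] and by a serious step of the proximal bundle method [18]. Later work treats proximal gradient steps with adaptive step sizes [15], accelerated steps [8], and Newton-type steps [2], each with its own analysis and parameter conditions.

This leaves a basic question. Is descent itself enough under (1.3), or does convergence depend on how the step is produced? The proof in [18] uses more than descent. It relies on a Fejér-type estimate [18, (3.4)] for the distance to a solution in one fixed Euclidean norm. That estimate is lost when the metric changes freely between iterations, or when variables are updated block by block. The usual remedy for changing metrics requires summable changes [10].

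We show that sufficient descent, in the sense of (2.2) below, is enough. Our results are the following.

* Under (1.2) and (1.3), every bounded sequence generated by such steps satisfies $\operatorname{dist}(x^k,S_1)\to0$ (Theorem 4.3). No smoothness, error bound, or further regularity of the weights is needed. For every sequence of weights violating (1.3), the conclusion fails on some problem (Example 5.1).
* The iterates are automatically bounded if $f_1$ is bounded below and one of three conditions holds: $S_2$ is bounded; $f_1$ is Lipschitz and $S_1$ is bounded; or $f_1$ grows like a power of the norm (Proposition 4.4).
* For a single proper closed convex function on $\mathbb R^n$ that has a minimizer, every sequence of such steps has finite length and converges to a minimizer (Theorem 4.5).

The last result is of independent interest. Attouch, Bolte and Svaiter [1] proved finite length for abstract descent methods under the Kurdyka–Łojasiewicz property, but smooth convex functions need not have that property [4]. Without it, finite length is known for self-contracted sequences, which include proximal point iterates and gradient iterates with suitable steps [3, 12]. To our knowledge, even convergence of the iterates was not known for general descent methods on arbitrary convex functions. Some control of the step length is essential, since Bolte and Pauwels [5] showed that exact line search and exact coordinate minimization can fail to converge.

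Our tool is Theorem 3.2. If a sequence moves through nested convex sets, the sum of the distances from each point to the next set is at most $\varepsilon$ times the length of the sequence, plus a constant times its largest distance from the last set.

The closest earlier results concern self-contracted curves. These were shown to be rectifiable in Euclidean space in [12, 16, 17] and in finite-dimensional normed spaces in [20]; relaxations of the notion are studied in [13]. From [12, 17] we borrow the idea of averaging support functions over directions. That idea needs normal cones of uniformly positive solid angle, which self-contractedness supplies and our hypotheses do not. The main work is to recover this property, on a large enough set of times, by induction on the dimension.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,R)$ for a closed ball. The $\varepsilon$-subdifferential is $\partial_\varepsilon$, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$.

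## 2. The algorithm

For a proper closed convex $F$ and $x\in\operatorname{dom}F$, define the Moreau envelope and the *proximal gap* by

$$
M_F(x)=\min_y\{F(y)+\tfrac12\|y-x\|^2\},\qquad \Delta_F(x)=F(x)-M_F(x).\tag{2.1}
$$

The gap is nonnegative and vanishes exactly at the minimizers of $F$.

**Algorithm 2.1 (diagonal descent scheme).** Choose $c\in(0,1]$, $x^0\in\operatorname{dom}f_2$, weights as in (1.2), and nonnegative tolerances $\beta_k\to0$. For each $k$, make one of the following steps.

*Descent step.* Choose any $x^{k+1}$ such that

$$
F_k(x^k)-F_k(x^{k+1})\ \ge\ c\left(\Delta_{F_k}(x^k)+\|x^{k+1}-x^k\|^2\right).\tag{2.2}
$$

*Idle step.* Set $x^{k+1}=x^k$. This is permitted if there is $\hat g\in\partial_{\hat\varepsilon}F_k(x^k)$ with

$$
\max\{\hat\varepsilon,\|\hat g\|\}\le\beta_k\sigma_k.\tag{2.3}
$$

Idle steps are optional. They correspond to the safeguard [18, (2.11)]. The gap in (2.2) never has to be computed, because standard methods satisfy (2.2) automatically.

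**Lemma 2.2.** *Let $F$ be proper, closed and convex, and let $x\in\operatorname{dom}F$. In each case below,*

$$F(x)-F(y)\ge c\,(\Delta_F(x)+\|y-x\|^2),$$

*where $c>0$ depends only on the constants named in that case.*

(i) *The point $y$ minimizes $\Psi+\frac12\|\cdot-x\|_H^2$, where $\Psi\le F$ is a finite convex model and $\underline\mu I\preceq H\preceq\bar\mu I$ with $\underline\mu>0$. Moreover, $F(y)\le F(x)-m\delta$, where $m\in(0,1)$ and $\delta=F(x)-\Psi(y)-\frac12\|y-x\|_H^2$.*

(ii) *$F(y)+a\|y-x\|^2\le F(x)$ with $a>0$, and some $w\in\partial F(y)$ satisfies $\|w\|\le b\|y-x\|$.*

(iii) *$F$ is differentiable and $F(x)-F(y)\ge a(\|\nabla F(x)\|^2+\|y-x\|^2)$ with $a>0$.*

*Proof.* (i) Strong convexity of the subproblem and $\Psi(x)\le F(x)$ give $\delta\ge\frac12\underline\mu\|y-x\|^2$. Let $p$ attain the minimum in (2.1), and put $\tau=\min\{1,1/\bar\mu\}$. Comparing $y$ with $x+\tau(p-x)$ and using $\Psi\le F$ gives $\delta\ge\tau\Delta_F(x)$.

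(ii) For every $z$,

$$F(z)+\tfrac12\|z-x\|^2\ge F(y)-\|w\|\|y-x\|-\tfrac12\|w\|^2.$$

Hence $\Delta_F(x)\le F(x)-F(y)+(b+b^2/2)\|y-x\|^2$.

(iii) Convexity gives $\Delta_F(x)\le\frac12\|\nabla F(x)\|^2$. ∎

Case (i) is the serious step of a bundle method. Algorithm 2.1 therefore contains the method of [18] and its variable metric versions. The metric may be held fixed during null steps, so that the usual finite termination argument applies [7], and then replaced by any matrix within the prescribed bounds.

Case (ii) consists of the sufficient decrease and relative error conditions of [1]. With uniform Lipschitz and step-size bounds, these hold for forward–backward steps and for one cycle of a block proximal gradient method [1, 6]. Case (iii) covers gradient-related directions under the same kind of bounds.

## 3. An inequality for nested convex sets

We first work in continuous time and allow small errors, which the induction requires.

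Let $y:[0,T]\to\mathbb R^n$ be 1-Lipschitz, with $T>0$. Let $u:[0,T]\to B(0,1)$ be measurable, and let $z\in\mathbb R^n$. We call $(y,u,z)$ *$\eta$-admissible* if

$$
\langle u(t),y(s)-y(t)\rangle\le\eta(s-t)\qquad(0\le t<s\le T),\tag{3.1}
$$

$$
\langle u(t),z-y(t)\rangle\le\eta T\quad(0\le t\le T),\qquad\|y(0)-z\|\le\eta T.\tag{3.2}
$$

Thus $u(t)$ is an approximate outer normal at $y(t)$ to the rest of the curve and to a target $z$ near its starting point.

The *gain* is $a(t)=-\langle u(t),y'(t)\rangle$. A time $t$ is *$\varepsilon$-dense* if

$$
\int_t^s a\ge\varepsilon(s-t)\qquad\text{for all }s\in[t,T].
$$

These notions are invariant under translations and under a common dilation of space and time.

**Proposition 3.1.** *For every $n\ge0$ and $\varepsilon\in(0,1]$ there is $\eta=\eta(n,\varepsilon)>0$ such that $0$ is not $\varepsilon$-dense for any $\eta$-admissible triple in $\mathbb R^n$.*

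*Proof.* For $n=0$ the gain vanishes. Let $n\ge1$ and assume the result in dimension $n-1$. Define $\kappa$, $\rho$, $\xi$ by

$$
11\sqrt\kappa=\min\{\eta(n-1,\varepsilon/4),\ \varepsilon/4\},\qquad\rho=\kappa^{n+1},\qquad\xi=\varepsilon\rho/16.
$$

Choose $T>1$ so large that

$$
\xi^n\left(\tfrac\varepsilon2\log T-1\right)>2^n\cdot\frac{20}\varepsilon.\tag{3.3}
$$

Finally put $\lambda=1/(2+2T)$ and $\eta=\lambda\xi/T$.

Suppose that $0$ is $\varepsilon$-dense for an $\eta$-admissible triple. We may assume that its time interval is $[0,T]$ and that $z=0$. Then $\|y(t)\|\le1+t$. Define

$$
V(t)=\Big\{\frac{y(s)-y(t)}{s-t}\ \Big|\ t<s\le T\Big\}\cup\{-y(t)\},\qquad
D(t)=\Big\{\frac v{\|v\|}\ \Big|\ v\in V(t),\ \|v\|\ge\lambda\Big\}.
$$

By (3.1) and (3.2), $\langle u(t),v\rangle\le\lambda\xi$ for all $v\in V(t)$. Hence

$$
\langle u(t),e\rangle\le\xi\qquad\text{for all }e\in D(t).\tag{3.4}
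$$

Let $E$ be the set of $(\varepsilon/2)$-dense times.

*Step 1: the set $E$ is large.* We use Riesz's rising sun construction. Put

$$
\Phi(t)=\int_0^ta-\frac{\varepsilon t}2,\qquad\underline\Phi(t)=\min_{s\in[t,T]}\Phi(s).
$$

Then $E=\{\Phi=\underline\Phi\}$. The function $\underline\Phi$ is nondecreasing and 1-Lipschitz, and it is locally constant outside $E$. Since $0$ is $\varepsilon$-dense, $\underline\Phi(0)=0$ and $\underline\Phi(t)\ge\varepsilon t/2$. Therefore $|E\cap[0,t]|\ge\varepsilon t/2$ for all $t$. Integration by parts yields

$$
\int_{E\cap[1,T]}\frac{dt}t\ge\frac\varepsilon2\log T-1.\tag{3.5}
$$

Note also that $a\ge\varepsilon/2$ almost everywhere on $E$.

*Step 2: if $t\in E$, every point of $\operatorname{conv}D(t)$ has norm greater than $\rho$.* Suppose not. By Carathéodory's theorem, there is a smallest $p\le n+1$ for which some convex combination

$$h=\sum_{i=1}^p\omega_ie_i,\qquad e_i\in D(t),$$

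satisfies $\|h\|\le\kappa^p$. Necessarily $p\ge2$, and the $e_i$ are distinct.

Every weight is at least $\kappa^{p-1}/3$. Otherwise, deleting it and renormalizing would give a combination of $p-1$ elements with norm at most

$$\frac{\kappa^p+\kappa^{p-1}/3}{2/3}\le\kappa^{p-1}.$$

With $\omega=\min_i\omega_i$, we therefore have

$$
\|h\|\le3\kappa\omega,\qquad\xi\le\kappa\omega.\tag{3.6}
$$

Write $e_i=(q_i-y(t))/r_i$, where $r_i=\|q_i-y(t)\|$. Either $q_i=y(t_i)$ with $\lambda(t_i-t)\le r_i\le t_i-t$, or $q_i=0$ is the target and $r_i\ge\lambda$. Set

$$
\Lambda=\sum_i\frac{\omega_i}{r_i},\qquad\ell=\frac{\sqrt\kappa\,\omega}\Lambda.
$$

Then $\ell\le\sqrt\kappa\,r_i$ for every $i$, so $t+\ell<t_i$ for all indices of the first kind. At most one index is of the second kind. Since $p\ge2$, it follows that $t+\ell<T$.

For $s\in[t,t+\ell]$, conditions (3.1) and (3.2) give

$$
\langle u(s),q_i-y(s)\rangle\le\xi r_i,\qquad\text{hence}\qquad\langle u(s),e_i\rangle\le\xi+\frac\ell{r_i}.\tag{3.7}
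$$

In particular, $\langle u(s),e_1\rangle\le\kappa+\sqrt\kappa$. In the other direction, (3.6) and (3.7) give

$$
\omega_1\langle u(s),e_1\rangle=\langle u(s),h\rangle-\sum_{i\ge2}\omega_i\langle u(s),e_i\rangle\ge-\|h\|-\xi-\ell\Lambda\ge-(4\kappa+\sqrt\kappa)\,\omega.
$$

Thus

$$
|\langle u(s),e_1\rangle|\le5\sqrt\kappa\qquad(t\le s\le t+\ell).\tag{3.8}
$$

Consider the new target

$$
z'=\frac1\Lambda\sum_i\frac{\omega_i}{r_i}\,q_i=y(t)+\frac h\Lambda.
$$

By (3.6) and (3.7),

$$
\|z'-y(t)\|\le3\sqrt\kappa\,\ell\le\ell,\qquad\langle u(s),z'-y(s)\rangle\le\frac\xi\Lambda\le\sqrt\kappa\,\ell\quad(t\le s\le t+\ell).
$$

Let $\pi$ be the orthogonal projection onto $e_1^\perp$. By (3.8),

$$|\langle\pi u(s),\pi v\rangle-\langle u(s),v\rangle|\le5\sqrt\kappa\,\|v\|\qquad\text{for every }v.$$

Since $\eta\le\sqrt\kappa$ and $\|z'-y(s)\|\le2\ell$, the triple $(\pi y,\pi u,\pi z')$ on $[t,t+\ell]$ is $11\sqrt\kappa$-admissible. Its gain is at least $a-5\sqrt\kappa\ge a-\varepsilon/4$. As $t\in E$, its initial time is $(\varepsilon/4)$-dense. This contradicts the induction hypothesis.

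*Step 3: averaging over directions.* For $w\in B(0,2)$, let $E_w$ be the set of $t\in[1,T]$ at which $y$ is differentiable and

$$
\langle w,y'(t)\rangle\le-\frac\varepsilon4,\qquad\langle w,v\rangle\le2\lambda\quad\text{for all }v\in V(t).
$$

The set of pairs $(t,w)$ with $t\in E_w$ is measurable. We claim that

$$
\int_{E_w}\frac{dt}t\le\frac{20}\varepsilon.\tag{3.9}
$$

Put $\varphi(t)=\langle w,y(t)\rangle-2\lambda t$ and $\bar\varphi(t)=\max_{s\in[t,T]}\varphi(s)$. The function $\bar\varphi$ is Lipschitz and nonincreasing. On $E_w$ we have $\bar\varphi=\varphi$ and

$$-1\le-2\lambda(1+t)\le\varphi(t)\le4t.$$

Also $\bar\varphi'=\varphi'\le-\varepsilon/4$ almost everywhere on $E_w$. For $t_0<t_1$ in $E_w$, it follows that

$$
\frac\varepsilon4\,|E_w\cap[t_0,t_1]|\le\varphi(t_0)-\varphi(t_1)\le5t_0.
$$

Hence the integral of $1/t$ over $E_w\cap[t_0,t_1]$ is at most $20/\varepsilon$, which proves (3.9).

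Now take $t\in E\cap[1,T]$ at which $y$ is differentiable and $a(t)\ge\varepsilon/2$. By Step 2 and separation, there is $w_0\in B(0,1)$ with $\langle w_0,e\rangle\le-\rho$ for all $e\in D(t)$. Let

$$
w\in B\big(u(t)+\tfrac\varepsilon8w_0,\ \xi\big).
$$

Then $\|w-u(t)\|\le\varepsilon/4$, so $\|w\|\le2$ and $\langle w,y'(t)\rangle\le-\varepsilon/4$. By (3.4),

$$\langle w,e\rangle\le\xi-\frac{\varepsilon\rho}8+\xi=0\qquad\text{for all }e\in D(t).$$

The elements of $V(t)$ of norm less than $\lambda$ satisfy $\langle w,v\rangle\le2\lambda$ trivially. Thus $t\in E_w$ for all $w$ in a ball of radius $\xi$.

Integrating (3.9) over $B(0,2)$ and applying Fubini's theorem and (3.5), we obtain

$$\xi^n\left(\tfrac\varepsilon2\log T-1\right)\le2^n\cdot\frac{20}\varepsilon.$$

This contradicts (3.3). ∎

**Theorem 3.2.** *Let $K_0\supset K_1\supset\dots\supset K_N$ be closed convex sets in $\mathbb R^n$, and let $y^k\in K_k$. Put*

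$$
d_k=\operatorname{dist}(y^k,K_{k+1}),\qquad T=\sum_{k<N}\|y^{k+1}-y^k\|.
$$

*For $\varepsilon\in(0,1]$, let $C(n,\varepsilon)=1/\eta(n,\varepsilon)$. Then*

$$
\sum_{k<N}d_k\le\varepsilon T+C(n,\varepsilon)\max_{k\le N}\operatorname{dist}(y^k,K_N).\tag{3.10}
$$

*If $d_k\ge\varepsilon\|y^{k+1}-y^k\|$ for all $k<N$, then*

$$
T\le C(n,\varepsilon)\operatorname{dist}(y^0,K_N).\tag{3.11}
$$

*Proof.* We may assume $T>0$. Let $y:[0,T]\to\mathbb R^n$ be the polygonal curve through the $y^k$, parametrized by arc length.

If $d_k>0$, let $u^k$ be the unit vector pointing from the projection of $y^k$ onto $K_{k+1}$ to $y^k$. Then $K_{k+1}$ lies in the half-space

$$
H_k=\{x\mid\langle u^k,x-y^k\rangle\le-d_k\}.
$$

Set $u(t)=u^k$ on the part of the segment $[y^k,y^{k+1}]$ that precedes its entry into $H_k$. Set $u(t)=0$ at all other times.

The curve after $y^{k+1}$ lies in $K_{k+1}\subset H_k$, and so does $K_N$. Therefore

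$$
\langle u(t),y(s)-y(t)\rangle\le0\quad(s>t),\qquad\langle u(t),z-y(t)\rangle\le0\quad(z\in K_N).
$$

The integral of the gain over the $k$th segment is $d_k$.

Let $t<T$ be $\varepsilon$-dense. Apply Proposition 3.1 on $[t,T]$, with $z$ the projection of $y(t)$ onto $K_N$. Only the last condition in (3.2) can fail, so

$$
T-t\le C(n,\varepsilon)\operatorname{dist}(y(t),K_N).\tag{3.12}
$$

This also holds for $t=T$.

Let $t^*$ minimize $\int_0^ta-\varepsilon t$ over $[0,T]$. Then $t^*$ is $\varepsilon$-dense and $\int_0^{t^*}a\le\varepsilon t^*$. Since $a\le1$,

$$\sum_{k<N}d_k\le\varepsilon t^*+(T-t^*).$$

Now (3.12) and convexity of the distance function give (3.10).

On each segment the accumulated gain is a concave function of time. Under the additional hypothesis, $0$ is therefore $\varepsilon$-dense, and (3.12) gives (3.11). ∎

## 4. Convergence analysis

Adding constants to $f_1$ and $f_2$ does not affect Algorithm 2.1. We fix $\bar x\in S_1$ and write

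$$
f=f_1-f_1(\bar x),\qquad g=f_2-f_2(\bar x)\ge0,\qquad F_k=\sigma_kf+g.
$$

We also put

$$s_k=\big(F_k(x^k)-F_k(x^{k+1})\big)^{1/2}.$$

To handle nonsmoothness we add one variable. Define

$$
G(x,t)=M_g(x)+\tfrac12t^2,\qquad t_k=\sqrt{2\Delta_g(x^k)},\qquad z^k=(x^k,t_k).
$$

The function $G$ is convex and differentiable on $\mathbb R^{n+1}$, and it vanishes on $S_2\times\{0\}$.

Let $p^k$ be the proximal point of $g$ at $x^k$. Then $\nabla M_g(x^k)=x^k-p^k$. Strong convexity in (2.1) gives $\|x^k-p^k\|\le t_k$. Since also $M_g\ge0$, we have

$$
G(z^k)=g(x^k),\qquad\|\nabla G(z^k)\|\le\sqrt2\,t_k,\qquad t_k\le\sqrt{2g(x^k)}.\tag{4.1}
$$

The next estimate takes the place of the Fejér inequality.

**Proposition 4.1.** *Let $\theta\in(0,1]$. There is $C=C(n,c,\theta)$ with the following property. Suppose that steps $i,\dots,j-1$ of Algorithm 2.1 are descent steps, that $x^i,\dots,x^j\in B(\bar x,R)$, and that $f$ is $L$-Lipschitz on this ball, with $L>0$. Put*

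$$
r=\max_{i\le k\le j}\Big(\operatorname{dist}(x^k,S_2)+\sqrt{2g(x^k)}\Big).
$$

*Then*

$$
\frac{f(x^j)-f(x^i)}L\le-\frac\theta4\sum_{k=i}^{j-1}s_k+\theta^2L\sum_{k=i}^{j-1}\sigma_k+Cr.\tag{4.2}
$$

*Proof.* Replacing $f$ by $f/L$ and $\sigma_k$ by $L\sigma_k$, we may assume $L=1$. Put $A=2/\sqrt c$, and let $i\le k<j$.

The proximal map is nonexpansive and fixes $\bar x$, so $p^k\in B(\bar x,R)$. Testing (2.1) for $F_k$ at $p^k$ gives

$$\Delta_{F_k}(x^k)\ge\tfrac12t_k^2-\sigma_kt_k.$$

Hence $t_k\le2\sigma_k+\sqrt{2\Delta_{F_k}(x^k)}$. With (2.2), we obtain

$$
t_k\le A(s_k+\sigma_k),\qquad\|x^{k+1}-x^k\|\le As_k.\tag{4.3}
$$

The values $g(x^k)$ need not be monotone, so we use their running maximum. Define

$$
\bar g_k=\max_{k\le l\le j}g(x^l),\qquad K_k=\{G\le\bar g_k\},\qquad d_k=\operatorname{dist}(z^k,K_{k+1}).
$$

The sets $K_k$ are nested, $z^k\in K_k$, and $K_j\supset S_2\times\{0\}$. In particular, $\operatorname{dist}(z^k,K_j)\le r$. By (4.3) and $t_j\le r$,

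$$\sum_{k=i}^{j-1}\|z^{k+1}-z^k\|\le3A\sum_{k=i}^{j-1}(s_k+\sigma_k)+r.$$

Thus (3.10) yields, for every $\varepsilon\in(0,1]$,

$$
\sum_{k=i}^{j-1}d_k\le3A\varepsilon\sum_{k=i}^{j-1}(s_k+\sigma_k)+\big(1+C(n+1,\varepsilon)\big)r.\tag{4.4}
$$

Let $b_k=\bar g_k-\bar g_{k+1}$. If $b_k>0$, then $G(z^k)=\bar g_k$. Convexity of $G$, together with (4.1) and (4.3), therefore gives

$$
b_k\le\sqrt2\,t_kd_k\le2A(s_k+\sigma_k)d_k.\tag{4.5}
$$

Introduce

$$
\psi_k=f(x^k)-\frac{\bar g_k-g(x^k)}{\sigma_k}.
$$

Since $\sigma_{k+1}\le\sigma_k$ and $\bar g_{k+1}\ge g(x^{k+1})$, the definition of $s_k$ implies

$$
\psi_{k+1}-\psi_k\le\frac{b_k-s_k^2}{\sigma_k}.\tag{4.6}
$$

We claim that

$$
\psi_{k+1}-\psi_k\le-\frac\theta2s_k+\frac{\theta^2}2\sigma_k+\frac{16A^2}\theta d_k.\tag{4.7}
$$

*Case 1: $s_k<\theta\sigma_k$.* By (4.5) and (4.6), the left-hand side of (4.7) is at most $4Ad_k$. The first two terms on the right have a nonnegative sum, so (4.7) holds.

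*Case 2: $s_k\ge\theta\sigma_k$ and $d_k\le\theta s_k/(8A)$.* Here $s_k+\sigma_k\le2s_k/\theta$, so (4.5) gives $b_k\le s_k^2/2$. By (4.6),

$$\psi_{k+1}-\psi_k\le-\frac{s_k^2}{2\sigma_k}\le-\frac\theta2s_k.$$

*Case 3: $d_k>\theta s_k/(8A)$.* Now $z^k\notin K_{k+1}$, so $g(x^k)=\bar g_k$ and $\psi_k=f(x^k)$. Hence

$$
\psi_{k+1}-\psi_k\le f(x^{k+1})-f(x^k)\le As_k\le-\frac\theta2s_k+2As_k\le-\frac\theta2s_k+\frac{16A^2}\theta d_k.
$$

This proves (4.7). Sum it over $k$, noting that $\psi_j=f(x^j)$ and $\psi_i\le f(x^i)$. Then (4.4) with $\varepsilon=\theta^3/(192A^3)$ gives (4.2). ∎

We next apply this estimate to stretches of iterates on which $f$ is bounded away from zero. Let $x^k\in B(\bar x,R)$. Testing (2.1) on the segment from $x^k$ to $\bar x$ gives

$$
\Delta_{F_k}(x^k)\ge\tau F_k(x^k)-\tfrac12\tau^2R^2\qquad(0<\tau\le1).\tag{4.8}
$$

If step $k$ is idle, then (2.3) gives

$$
F_k(x^k)\le\beta_k\sigma_k(1+R),\qquad\text{hence}\qquad f(x^k)\le\beta_k(1+R).\tag{4.9}
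$$

**Corollary 4.2.** *In the setting of Proposition 4.1, let $b>0$. Suppose that $f(x^k)\ge b$ and $\sigma_kb\le R^2$ for $i\le k<j$, and that $\theta\le\sqrt{c/2}\;b/(8LR)$. Then*

$$
f(x^j)-f(x^i)\le-\theta^2L^2\sum_{k=i}^{j-1}\sigma_k+CLr.\tag{4.10}
$$

*Proof.* Take $\tau=\sigma_kb/R^2$ in (4.8). By (2.2),

$$s_k\ge\sqrt{c/2}\;\frac{\sigma_kb}R\ge8\theta L\sigma_k.$$

Substitute this into (4.2). ∎

We shall also use an elementary bound. If $\underline f=\inf_kf(x^k)$ is finite, the nonnegative numbers

$$\mathcal E_k=\sigma_k(f(x^k)-\underline f)+g(x^k)$$

satisfy $\mathcal E_{k+1}\le\mathcal E_k-s_k^2$. Consequently,

$$
g(x^k)\le\mathcal E_0,\qquad c\sum_k\|x^{k+1}-x^k\|^2\le\sum_ks_k^2\le\mathcal E_0.\tag{4.11}
$$

We can now prove the main result.

**Theorem 4.3.** *Let $f_1$ be finite and convex on $\mathbb R^n$, let $f_2$ be proper, closed and convex, and let $S_1\ne\emptyset$. Let $\{x^k\}$ be any bounded sequence generated by Algorithm 2.1.*

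(i) *If $\sum_k\sigma_k=+\infty$, then $\operatorname{dist}(x^k,S_1)\to0$, and $f_1(x^k)$ and $f_2(x^k)$ converge to their values on $S_1$.*

(ii) *If $\sum_k\sigma_k<+\infty$ and there are no idle steps, then $\{x^k\}$ has finite length and converges to a point of $S_2$.*

*Proof.* Choose $R>0$ such that $B(\bar x,R)$ contains the sequence. Let $L>0$ be a Lipschitz constant of $f$ on this ball.

By (4.11), $\|x^{k+1}-x^k\|\to0$, and $\Delta_{F_k}(x^k)\to0$ along the descent steps. Now (4.8), with $\tau$ arbitrarily small, and (4.9) give $\limsup_kF_k(x^k)\le0$. Since $\sigma_kf(x^k)\to0$, we get $g(x^k)\to0$. Closedness of $g$ and boundedness of the sequence then imply

$$
r_i:=\sup_{k\ge i}\Big(\operatorname{dist}(x^k,S_2)+\sqrt{2g(x^k)}\Big)\to0\qquad(i\to\infty).\tag{4.12}
$$

(i) Fix $b>0$, and fix $\theta\in(0,1]$ as in Corollary 4.2. For all large $k$ we have $\sigma_kb\le R^2$. By (4.9), for all large $k$ step $k$ is a descent step whenever $f(x^k)\ge b$. Thus (4.10) applies, with $r\le r_i$, to every sufficiently late stretch on which $f\ge b$.

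If $f(x^k)\ge b$ for all large $k$, then (4.10) and (1.3) force $f(x^j)\to-\infty$. This is impossible for a bounded sequence. Hence $f(x^k)<b$ infinitely often.

For large $j$ with $f(x^j)\ge b$, let $i-1$ be the last index before $j$ at which $f<b$. Then $i\to\infty$ as $j\to\infty$, and (4.10) gives

$$
f(x^j)\le f(x^i)+CLr_i\le b+L\|x^i-x^{i-1}\|+CLr_i=b+o(1).
$$

As $b>0$ was arbitrary, $\limsup_jf(x^j)\le0$. Every accumulation point therefore lies in $S_2$ and satisfies $f\le0$, so it lies in $S_1$. The assertions follow from boundedness.

(ii) Apply (4.2) with $\theta=1$ and $i=0$, and let $j\to\infty$. This gives $\sum_ks_k<\infty$. Since $\|x^{k+1}-x^k\|\le s_k/\sqrt c$, the length is finite. The limit lies in $S_2$ by (4.12). ∎

The constant in Proposition 4.1 does not depend on $R$ or $L$. This allows us to prove boundedness under simple conditions.

**Proposition 4.4.** *Suppose that $f_1$ is bounded below and that one of the following holds:*

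(a) *$S_2$ is bounded;*

(b) *$f_1$ is Lipschitz on $\mathbb R^n$ and $S_1$ is bounded;*

(c) *$\alpha\|x\|^\nu-\gamma\le f_1(x)\le\gamma(1+\|x\|^\nu)$ on $\mathbb R^n$, for some $\nu\ge1$ and $\alpha,\gamma>0$.*

*Then every sequence generated by Algorithm 2.1 is bounded.*

*Proof.* By (4.11), the iterates lie in $Q=\{g\le\mathcal E_0\}$ and the step lengths are bounded. All nonempty sublevel sets of a closed convex function have the same recession cone [14, Theorem 8.7]. In case (a), $Q$ is therefore bounded.

In the other two cases, there are $\nu\ge1$ and $\alpha',\gamma'>0$ such that

* $f(x)\ge\alpha'\|x-\bar x\|^\nu-\gamma'$ on $Q$;
* $f$ is $\gamma'R^{\nu-1}$-Lipschitz on $B(\bar x,R)$ for every $R\ge1$.

In case (c), this follows from the growth bounds and convexity. In case (b), take $\nu=1$. The function $\max\{f,g\}$ has the nonempty bounded sublevel set $S_1$, so it grows at least linearly. Moreover, $g$ is bounded on $Q$ and $f$ is bounded below, which gives the first property.

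Since $Q$ and $S_2$ have the same recession cone,

$$
\operatorname{dist}(x,S_2)=o(\|x\|)\qquad\text{as }\|x\|\to\infty,\ x\in Q.\tag{4.13}
$$

Indeed, every limit of the directions $x/\|x\|$ belongs to that cone.

Suppose that the sequence is unbounded, so that $\sup_kf(x^k)=+\infty$. For large $b$, let $j$ be the first index with $f(x^j)\ge2b$. Let $i\ge1$ be the smallest index such that $f(x^k)\ge b$ for $i\le k\le j$. Then $i\to\infty$ as $b\to\infty$.

The points $x^0,\dots,x^j$ lie in $B(\bar x,R)$ with $R=C_1b^{1/\nu}$, where $C_1$ is independent of $b$. For $L=\gamma'R^{\nu-1}$, the ratio $LR/b$ is constant and $L=o(b)$. In particular, $f(x^i)\le b+o(b)$.

For large $b$, steps $i,\dots,j-1$ are descent steps by (4.9). They also satisfy $\sigma_kb\le R^2$. Otherwise (4.8) with $\tau=1$ would give $s_k^2\ge cR^2/2$, contrary to (4.11).

Corollary 4.2 thus applies with $\theta$ independent of $b$. By (4.13), $r=o(R)$. We conclude that

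$$
b-o(b)\le f(x^j)-f(x^i)\le CLr=o(b),
$$

a contradiction. ∎

It remains to treat a single objective, where no boundedness assumption is needed.

**Theorem 4.5.** *Let $F$ be a proper closed convex function on $\mathbb R^n$ with a nonempty set $S$ of minimizers. Let $x^0\in\operatorname{dom}F$ and $c\in(0,1]$, and suppose that*

$$
F(x^k)-F(x^{k+1})\ge c\left(\Delta_F(x^k)+\|x^{k+1}-x^k\|^2\right)\qquad\text{for all }k.
$$

*Then $\{x^k\}$ converges to a point of $S$, and*

$$
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C(n+1,c/6)\Big(\operatorname{dist}(x^0,S)+\sqrt{2\Delta_F(x^0)}\Big).
$$

*Proof.* Take $g=F-\min F$, and define $G$, $t_k$, $z^k$ as before. Put $v_k=\|x^{k+1}-x^k\|$ and $K_k=\{G\le g(x^k)\}$. These sets are nested and contain $S\times\{0\}$.

Descent and convexity of $M_g$ give

$$
\tfrac12t_{k+1}^2=g(x^{k+1})-M_g(x^{k+1})\le g(x^k)-M_g(x^k)+t_kv_k=\tfrac12t_k^2+t_kv_k.
$$

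Hence $t_{k+1}\le t_k+v_k$, and $\|z^{k+1}-z^k\|\le t_k+2v_k$.

With $d_k=\operatorname{dist}(z^k,K_{k+1})$, convexity of $G$ and (4.1) give

$$
\sqrt2\,t_kd_k\ge g(x^k)-g(x^{k+1})\ge c\left(\tfrac12t_k^2+v_k^2\right)\ge\frac c4\,t_k(t_k+2v_k).
$$

If $t_k>0$, it follows that $d_k\ge\frac c6\|z^{k+1}-z^k\|$. If $t_k=0$, then $v_k=0$ and $z^{k+1}=z^k$, so the same inequality holds.

Applying (3.11) to every finite initial part of the sequence proves the length bound. Finally, summing the descent inequalities gives $t_k\to0$, so $\nabla M_g(x^k)\to0$. The limit therefore minimizes $M_g$, and hence $F$. ∎

## 5. Examples

We show that neither (1.3) nor the step-length term in (2.2) can be removed from Theorem 4.3(i).

**Example 5.1.** Let the weights satisfy (1.2), with $r=1+\sum_k\sigma_k<\infty$. On $\mathbb R$, take

$$f_1(x)=|x|,\qquad f_2(x)=\operatorname{dist}(x,[-r,r]),\qquad x^0=r.$$

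Exact proximal steps satisfy (2.2) with $c=1/2$, and here they are $x^{k+1}=x^k-\sigma_k$. Thus $x^k\to1$, whereas $S_1=\{0\}$.

Together with Theorem 4.3, this shows that among weights satisfying (1.2), condition (1.3) is necessary and sufficient for all bounded runs on all problems to approach $S_1$.

**Example 5.2.** On $\mathbb R^2$, take $f_1(x)=\frac12\|x\|^2$ and $f_2(x)=\frac12x_2^2$, so that $S_1=\{0\}$. Start from $(1,1)$.

Consider a point $x$ with $x_2\ne0$. As $\sigma\to0$, the proximal gap of $\sigma f_1+f_2$ at $x$ tends to $x_2^2/4$. The decrease obtained by jumping to $(1,x_2/2)$ tends to $3x_2^2/8$.

Choose $\sigma$ at most half the previous weight, if there is one, and so small that this decrease exceeds the gap. Make the jump, and then make $\lceil1/\sigma\rceil$ exact proximal steps with the same weight. The second coordinate stays nonzero, so the procedure can be repeated indefinitely.

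The weights satisfy (1.2) and (1.3), the iterates are bounded, and every step decreases $F_k$ by at least $\Delta_{F_k}(x^k)$. Nevertheless, $x_1^k=1$ infinitely often.

## 6. Concluding remarks

For bounded iterates in finite dimension, one sufficient-descent step per weight solves the convex bilevel problem under exactly the slow control known for the proximal method. Applying the theorem to a new algorithm only requires checking (2.2) and, outside the cases of Proposition 4.4, boundedness.

Three limitations should be noted.

* The constants $C(n,\varepsilon)$ produced by the induction grow extremely fast with $n$. They give no practical rate and no result in infinite dimension.
* For scalar proximal parameters, [18] proves boundedness assuming only that $f_1$ is bounded below and $S_1$ is bounded. For general descent steps we need the additional conditions of Proposition 4.4.
* We treat the family (1.2), and not the interior penalty schemes of [11].
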